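# A Short Regret Analysis of Robust Bayesian Optimisation with Unbounded Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzerg, Bogunovic and Knoblauch proved regret bounds for two Bayesian optimisation algorithms, FC-RCGP-UCB and A2-RCGP-UCB, that withstand a limited number of arbitrarily large corruptions. We give a short proof of these bounds. It compares the robust posterior with an ordinary Gaussian process in which the corrupted observations are *restored* instead of deleted. The required variance comparison is then automatic, and the two means are compared through one identity and the Cauchy–Schwarz inequality. A single lemma covers both algorithms. The bounds also become slightly sharper: for the RBF kernel, the unchanged algorithms tolerate $\mathcal O(T^\alpha)$ corruptions for $\alpha<1/3$ and $\alpha<1/6$, in place of $1/4$ and $1/7$.

## 1 Introduction

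Bayesian Optimisation (BO) searches for the maximum of an expensive function with the help of a surrogate, usually a Gaussian Process (GP). Its best-known guarantees are those of GP-UCB (Srinivas et al., 2012). Because a GP posterior mean is linear in the observations, one sufficiently large outlier can invalidate them.

Two lines of work address this weakness. The first bounds the total size of the corruptions. In that model, Bogunovic et al. (2020) widen the confidence intervals of GP-UCB, Bogunovic et al. (2022) use phased elimination, and He et al. (2022) treat linear bandits with weighted ridge regression. The second changes the surrogate. The Robust Conjugate Gaussian Process (RCGP) of Altamirano et al. (2024) down-weights suspicious observations and keeps closed-form updates.

Ezzerg et al. (2025) combined RCGPs with upper confidence bounds, and obtained regret guarantees when only the *number* of corruptions is bounded. Theirs is the only proof of these guarantees that we know of. It measures the RCGP against a GP from which the corrupted rounds have been deleted. That GP has a larger variance than the RCGP, so its confidence intervals must be converted into observable ones. The full argument takes fourteen lemmas, including block-matrix formulas for the means and for the variances.

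In this paper, we keep every query and restore the value that would have been observed without corruption. This reference model is not new: Bogunovic et al. (2020, Lemma 2) use it for an unweighted GP under a bounded total budget. We show that it also handles unbounded corruptions and weights that depend on the corrupted values, and that most of the work then disappears.

**Contributions.** First, we prove the three regret theorems of Ezzerg et al. (2025), for the same algorithms and in all three of their settings, from one comparison lemma. The only result we import is the confidence bound of Srinivas et al. (2012) for uncorrupted data. Second, the proof replaces their factor $\sqrt{\gamma_T+T_c}$ by $\sqrt{\gamma_T}$, and shows that their exploration bonus can be reduced.

## 2 Background

We use the three settings of Srinivas et al. (2012). The objective $f$ is a GP sample on a finite domain (Case 1), a GP sample on a compact convex domain (Case 2), or a fixed element of the Reproducing Kernel Hilbert Space (RKHS) $\mathcal H_k$ (Case 3). Throughout, $k(x,x)\le\kappa$ and $\lambda=\sigma^2_{\text{noise}}$. Appendix A states the assumptions. It also defines the GP-UCB confidence parameters $\beta'_t$ and the high-probability bounds $B$ on $|f|$ and $N$ on the noise.

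### 2.1 Bayesian Optimisation with GPs

In rounds $t=1,\dots,T$, the learner queries $x_t\in\mathcal X$, which produces the noisy value $y^\circ_t=f(x_t)+\epsilon_t$. Let $x^*$ maximise $f$, and put $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$. The cumulative regret and the maximum information gain are
$$
R_T=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big),\qquad \gamma_T=\sup_{x_1,\dots,x_T}\tfrac12\log\det(I+\lambda^{-1}K_T).
$$

### 2.2 Frequency-Constrained Corruption

The learner sees only $y_t=y^\circ_t+c_t$.

**Definition 1 (Frequency-Constrained Corruption).** Having seen $x_t$, an adversary picks $c_t$ of any size. It may pick $c_t\neq0$ in at most $T_c\le T$ rounds, which we call *corrupted*.

We let $c_t$ depend on all queries and all values $y^\circ_i$ up to and including round $t$, and on private randomness. In Case 3 the adversary may also know $f$. In Cases 1 and 2 it learns about the random $f$ through these values. This convention is used only to bound the probability of one event, and the rest of the proof is deterministic (see also Remark 1).

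### 2.3 Robust Conjugate Gaussian Processes

Given precisions $p_i\in(0,1]$ and labels $z_i$, let $P=\operatorname{diag}(p_i)_{i\le t}$ and $z=(z_i)_{i\le t}$, and define
$$
\mu_t(x)=k_t(x)^\top(K_t+\lambda P^{-1})^{-1}z,\qquad
\sigma_t(x)^2=k(x,x)-k_t(x)^\top(K_t+\lambda P^{-1})^{-1}k_t(x). \tag{1}
$$
For a weight function $w$ with values $w_i=w(x_i,y_i)$, the RCGP posterior $(\mu^{\mathrm R}_t,\sigma^{\mathrm R}_t)$ is (1) with
$$
p_i=2w_i^2/\lambda,\qquad z_i=y_i-m_i,\qquad m_i=\lambda\,\partial_y\log w_i^2 .
$$
The **restored GP** $(\mu^\circ_t,\sigma^\circ_t)$ is (1) at the same queries with $p_i=1$ and $z_i=y^\circ_i$. It appears only in the analysis.

## 3 Weights and the Plateau Condition

**Definition 2 (P-IMQ Weight; Ezzerg et al., 2025).** Fix a shape $c>0$, a width $L>0$ and centres $g_i\in\mathbb R$. With $u_i=\max\{|y_i-g_i|-L,0\}$, the plateau inverse multi-quadric weight is $w_i=\sqrt{\lambda/2}\,(1+u_i^2/c^2)^{-1/2}$. Hence
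$$
p_i=\frac{c^2}{c^2+u_i^2},\qquad |m_i|=\frac{2\lambda u_i}{c^2+u_i^2}.
$$

We need two properties of this weight. First, if $|y_i-g_i|\le L$, then $p_i=1$ and $z_i=y_i$. Second, whatever the value of $y_i$,
$$
\sqrt{p_i}\,|z_i-g_i|\le\frac{c(L+u_i)}{\sqrt{c^2+u_i^2}}+\frac{2\lambda c\,u_i}{(c^2+u_i^2)^{3/2}}
\le\sqrt{L^2+c^2}+\frac{4\lambda}{3\sqrt3\,c}=:H(L). \tag{2}
$$
Here we applied Cauchy–Schwarz to $(c,u_i)$ and $(L,c)$, and the AM–GM inequality to $c^2/2,\ c^2/2,\ u_i^2$. The constant $H(L)$ is the one Ezzerg et al. (2025) obtain by differentiation. An infinite $y_i$ is read as the limit $p_i=0$, $p_iz_i=0$. The observation is then dropped, and the proofs apply with the corresponding terms set to zero.

We say that a model satisfies the **plateau condition** if
$$
|y^\circ_i-g_i|\le L\qquad\text{for all } i\le T. \tag{3}
$$
We require (3) on corrupted rounds too. This is no harder to verify, and it is the only fact about the centres that the proof uses.

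## 4 Algorithms and Analysis

### 4.1 Acquisition Functions

Let $q=\kappa T_c/\lambda$, $\Psi=\sqrt{1+q+q^2}$ and $\psi=\sqrt{1+q}$, so that $1\le\psi\le\Psi$. Given an RCGP model and a constant $C$, RCGP-UCB selects
$$
x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \mu^{\mathrm R}_{t-1}(x)+\rho_t(C)\,\sigma^{\mathrm R}_{t-1}(x),
\qquad \rho_t(C)=\Psi\cdot\big(\sqrt{\beta'_t}+C\sqrt{T_c}\big). \tag{4}
$$

### 4.2 Algorithms

The algorithms of Ezzerg et al. (2025) use two models with P-IMQ weights.

| Model | Centre $g_i$ | Width $L$ | Constant $C$ |
|---|---|---|---|
| Anchor | $0$ | $L_A=B+N$ | $C_A=\big(H(L_A)+B+\sqrt{\kappa\beta'_T}\big)/\sqrt\lambda$ |
| Adaptive | $\mu^{\mathrm R}_{A,i-1}(x_i)$ | $L_R=\sqrt\kappa\,\rho_T(C_A)+N$ | $C_R=\big(H(L_R)+C_A\sqrt{\kappa T_c}\big)/\sqrt\lambda$ |

Here $\mu^{\mathrm R}_{A,t}$ is the anchor's posterior mean. **FC-RCGP-UCB** applies (4) to the anchor model. **A2-RCGP-UCB** updates both models with each observation and applies (4) to the adaptive one.

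The constants $C_A$ and $C_R$ are the computable values that their analysis supplies for the parameter they call $C_w$. Apart from their order of growth, we use only that
$$
\sqrt\lambda\,C\ \ge\ \max\big\{H(L),\ N+\sqrt{\kappa\beta'_T}\big\}. \tag{5}
$$
Both models satisfy (5), because $H(L_A)\ge L_A\ge N$ and $H(L_R)\ge L_R\ge N+\sqrt{\kappa\beta'_T}$.

### 4.3 Theoretical Guarantees

The following theorems hold under the assumptions of Appendix A, in each of Cases 1–3. Implied constants do not depend on $T$ or $T_c$, and $\tilde{\mathcal O}$ hides powers of $\log T$.

**Theorem 1 (Zero-Cost Robustness).** *If $T_c=0$, then with probability at least $1-\delta$, each algorithm has*
$$
R_T=\mathcal O\big(\sqrt{T\beta'_T\gamma_T}\big).
$$

**Theorem 2 (Regret for FC-RCGP-UCB).** *Under frequency-constrained corruption, with probability at least $1-\delta$,*
$$
R_T=\tilde{\mathcal O}\Big(\Psi\cdot\big(1+\sqrt{T_c}\big)\sqrt{\beta'_TT\gamma_T}\Big).
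$$

**Theorem 3 (Regret for A2-RCGP-UCB).** *Under frequency-constrained corruption, with probability at least $1-\delta$,*
$$
R_T=\tilde{\mathcal O}\Big(\big(1+T_c\Psi^2\big)\sqrt{\beta'_TT\gamma_T}\Big).
$$

These imply Theorems 1–3 of Ezzerg et al. (2025), whose last two bounds have $\gamma_T+T_c$ in place of $\gamma_T$. In Appendix C we obtain all three from the explicit inequality
$$
R_T\le\rho_T(C)\sqrt{8(\lambda+\kappa)\,T\gamma_T}+2BT_c+2, \tag{6}
$$
where $C=C_A$ for FC-RCGP-UCB and $C=C_R$ for A2-RCGP-UCB.

**Conditions for Sublinear Regret.** Let $T_c=\mathcal O(T^\alpha)$, and suppose $\beta'_T\gamma_T=\tilde{\mathcal O}(1)$, as for the RBF kernel. The proof of (6) uses $\Psi$ only through $\Psi\ge\psi$, so the theorems remain valid if $\psi$ replaces $\Psi$ in both the algorithms and the bounds. Regret is sublinear in the following ranges.

| | FC-RCGP-UCB | A2-RCGP-UCB |
|---|---|---|
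| Ezzerg et al. (2025) | $\alpha<1/4$ | $\alpha<1/7$ |
| This proof, same algorithms | $\alpha<1/3$ | $\alpha<1/6$ |
| This proof, with $\psi$ in place of $\Psi$ | $\alpha<1/2$ | $\alpha<1/4$ |

## 5 Conclusion

The guarantees for RCGP-UCB rest on two facts. The RCGP has at least the variance of the restored GP, and the normal equations of the two models differ in at most $T_c$ bounded terms. The argument is not specific to P-IMQ weights: it applies to any weight with $p_i\le1$ that has a plateau and obeys a bound of the form (2). We do not claim that the resulting dependence on $T_c$ is optimal.

## Appendix A: Assumptions

These are the assumptions and parameter choices of Ezzerg et al. (2025), who follow Srinivas et al. (2012). Fix $\delta\in(0,1)$ and let $\delta'=\delta/3$. The domain $\mathcal X\subset\mathbb R^d$ is compact, the kernel is non-zero with $k(x,x)\le\kappa$, and the maxima defining $x^*$ and $x_t$ are attained.

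Let $\mathcal F_t$ be generated by $y^\circ_1,\dots,y^\circ_t$ and by any private randomness of the learner and adversary, which is independent of $f$ and the noise. By Section 2.2, $y_t$ and $x_{t+1}$ are $\mathcal F_t$-measurable.

**Assumption 1 (Setting).** One of the following holds.

- **Case 1.** $\mathcal X$ is finite, $f\sim\mathcal{GP}(0,k)$, and the $\epsilon_t$ are i.i.d. $\mathcal N(0,\lambda)$ and independent of $f$. Set $\beta'_t=2\log\big(|\mathcal X|\pi^2t^2/(6\delta')\big)$.

- **Case 2.** $\mathcal X\subset[0,r]^d$ is convex, and $f$ and the noise are as in Case 1. The sample paths are differentiable, with $\mathbb P(\sup_x|\partial_jf(x)|>s)\le ae^{-(s/b)^2}$ for all $s>0$ and $j\le d$. Set
$$
\tau_t=t^2dbr\sqrt{\log(4da/\delta')},\qquad \beta'_t=2\log\big(2\pi^2t^2/(3\delta')\big)+2d\log\tau_t .
$$
Since $\tau_t$ is a number of grid points per axis, $a$ and $b$ are understood to be large enough that $\tau_1\ge1$.

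- **Case 3.** $f$ is fixed with $\|f\|_k^2\le B_f$, $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$, and $|\epsilon_t|\le\sqrt\lambda$. Set $\beta'_t=2B_f+300\gamma_t\log^3(t/\delta')$.

Put $N=\sqrt{2\lambda\log(T/\delta')}$ in Cases 1 and 2, and $N=\sqrt\lambda$ in Case 3. In every case, $\beta'_t$ and $\gamma_t$ are positive and non-decreasing.

**Assumption 2 (Bounded Objective).** $\mathbb P(\sup_x|f(x)|\le B)\ge1-\delta'$. In Case 3 this is automatic with $B=\sqrt{\kappa B_f}$.

## Appendix B: Proof Structure

Lemma 1 is the usual GP-UCB confidence event, applied to the restored GP. Lemma 2 recalls the standard description of a GP as ridge regression (see Kanagawa et al., 2018). The effect of corruption on the posterior is handled entirely in Lemma 3. Section C.3 then runs the optimism argument of Srinivas et al. (2012). As in Ezzerg et al. (2025), it treats the anchor before the adaptive model, and counts the corrupted rounds separately.

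Three parts of their proof are no longer needed.

- The variance formula and its eigenvalue estimate (their Lemmas 5–7) give way to $\sigma^\circ\le\sigma^{\mathrm R}$.
- The block inversion and Schur complement estimates (their Lemmas 2–3) give way to subtracting two normal equations.
- The distance from the centre to the reference mean (their Lemmas 1, 9 and 12) never has to be estimated.

## Appendix C: Robust Regret Analysis

### C.1 High-Probability Event

**Lemma 1.** *The following event $E$ has probability at least $1-\delta$. We have $\sup|f|\le B$ and $\max_{t\le T}|\epsilon_t|\le N$. Moreover, for each $t\le T$ there is $\bar x_t\in\mathcal X$ with $f(\bar x_t)\ge f(x^*)-t^{-2}$ and*
$$
|f(x)-\mu^\circ_{t-1}(x)|\le\sqrt{\beta'_t}\,\sigma^\circ_{t-1}(x)\qquad\text{for all }x\in Z_t:=\{x_1,\dots,x_t,\bar x_t\}. \tag{7}
$$

*Proof.* A standard normal variable exceeds $s\ge0$ in absolute value with probability at most $e^{-s^2/2}$. With Assumptions 1 and 2, this shows that the bounds on $f$ and on the noise each fail with probability at most $\delta'$. It remains to show the same for the last claim.

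In Cases 1 and 2, each query is determined by the earlier values $y^\circ_i$ and independent randomness. Given $\mathcal F_{t-1}$, therefore, $f(x)$ is normal with mean $\mu^\circ_{t-1}(x)$ and standard deviation $\sigma^\circ_{t-1}(x)$. The inequality in (7) thus fails at any $\mathcal F_{t-1}$-measurable point with probability at most $e^{-\beta'_t/2}$.

*Case 1.* Take $\bar x_t=x^*$, and note that $\sum_t|\mathcal X|e^{-\beta'_t/2}\le\delta'$.

*Case 2.* Cut $[0,r]^d$ into $\lfloor\tau_t\rfloor^d$ equal cubes and project their centres onto $\mathcal X$. Projection onto a closed convex set is non-expansive, so every point of $\mathcal X$ lies within $\sqrt d\,r/\tau_t$ of this grid. Except with probability $\delta'/4$, all partial derivatives of $f$ are bounded by $\ell=b\sqrt{\log(4da/\delta')}$. The grid point $\bar x_t$ nearest to $x^*$ then satisfies $f(x^*)-f(\bar x_t)\le d\ell r/\tau_t=t^{-2}$. The grid and $x_1,\dots,x_t$ together contain at most $2\tau_t^d$ points, and $\sum_t2\tau_t^de^{-\beta'_t/2}\le\delta'/2$.

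*Case 3.* Take $\bar x_t=x^*$ and use Theorem 6 of Srinivas et al. (2012). Under the hypotheses of Case 3, with each query determined by the past, it states that with probability at least $1-\delta'$ the ordinary GP fitted to the values $f(x_i)+\epsilon_i$ satisfies the inequality in (7) for all $t$ and all $x\in\mathcal X$. Their normalisation $\kappa=1$ is reached by dividing $k,\lambda$ by $\kappa$ and $f,\epsilon_t$ by $\sqrt\kappa$, which changes neither the RKHS norm nor $\gamma_t$. ∎

### C.2 Technical Lemmas

For precisions $p_1,\dots,p_t$, equip $\mathcal H_k$ with the inner product
$$
\langle v,v'\rangle_p=\langle v,v'\rangle_k+\lambda^{-1}\sum_{i\le t}p_i\,v(x_i)v'(x_i).
$$

**Lemma 2.** *For all $v\in\mathcal H_k$ and $x\in\mathcal X$, the functions in (1) satisfy*
$$
\lambda\langle\mu_t,v\rangle_k=\sum_{i\le t}p_i\big(z_i-\mu_t(x_i)\big)v(x_i), \tag{8}
$$
$$
\sigma_t(x)=\max\{|v'(x)|:\ \|v'\|_p\le1\}. \tag{9}
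$$

*Proof.* We have $\mu_t=\sum_i\theta_ik(x_i,\cdot)$ with $(K_t+\lambda P^{-1})\theta=z$. Row $i$ of this system reads $\lambda\theta_i=p_i(z_i-\mu_t(x_i))$, which gives (8).

Now let $\nu$ be the mean in (1) for the labels $z_i=k(x,x_i)$, and let $\phi=k(x,\cdot)-\nu$. By (8), $\langle\phi,v\rangle_p=\langle\phi,v\rangle_k+\langle\nu,v\rangle_k=v(x)$ for every $v$. In particular $\|\phi\|_p^2=\phi(x)=\sigma_t(x)^2$, and (9) follows from Cauchy–Schwarz. ∎

Lowering a precision or removing a point decreases $\|\cdot\|_p$, and so increases (9). Let $\sigma_{\mathrm{uc},t}$ be the standard deviation of the ordinary GP that uses only the uncorrupted rounds up to $t$. Under (3), those rounds have $p_i=1$, so
$$
\sigma^\circ_t\le\sigma^{\mathrm R}_t\le\sigma_{\mathrm{uc},t}\le\sqrt\kappa . \tag{10}
$$

**Lemma 3 (Robust Confidence Interval).** *Suppose that $E$ holds, and that an RCGP model and its constant $C$ satisfy (3) and (5). Then for all $t\le T$ and $x\in Z_t$,*
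$$
|f(x)-\mu^{\mathrm R}_{t-1}(x)|\le\rho_t(C)\,\sigma^{\mathrm R}_{t-1}(x).
$$

*Proof.* Drop the index $t-1$. Let $h=\mu^{\mathrm R}-\mu^\circ$, and let $S$ be the set of corrupted rounds before $t$. Take $v=h$ in (8), subtract the equation for $\mu^\circ$ from the one for $\mu^{\mathrm R}$, and add $\sum_{i<t}p_ih(x_i)^2$ to both sides. This gives
$$
\lambda\|h\|_p^2=\sum_{i<t}\xi_i\,h(x_i),\qquad \xi_i=p_i\big(z_i-\mu^\circ(x_i)\big)-\big(y^\circ_i-\mu^\circ(x_i)\big). \tag{11}
$$

For $i\notin S$, condition (3) gives $p_i=1$ and $z_i=y^\circ_i$, so $\xi_i=0$. For $i\in S$, write
$$
\xi_i=p_i(z_i-g_i)+\Big[p_i\,(g_i-y^\circ_i)+(1-p_i)\big(\mu^\circ(x_i)-y^\circ_i\big)\Big].
$$
By (2), the first term is at most $\sqrt{p_i}\,H(L)$ in absolute value. The bracket is a convex combination of two numbers. They satisfy $|g_i-y^\circ_i|\le L\le H(L)$ by (3), and $|\mu^\circ(x_i)-y^\circ_i|\le\sqrt{\kappa\beta'_T}+N$ by (7) and (10). Hence (5) yields
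$$
|\xi_i|\le\sqrt\lambda\,C\,(\sqrt{p_i}+1).
$$

Insert this into (11), use $|h(x_i)|\le\sqrt\kappa\,\|h\|_k$, and apply Cauchy–Schwarz to the resulting $|S|+1$ terms:
$$
\lambda\|h\|_p^2\le\sqrt\lambda\,C\Big(\sum_{i\in S}\sqrt{p_i}\,|h(x_i)|+T_c\sqrt\kappa\,\|h\|_k\Big)
\le\sqrt\lambda\,C\sqrt{\lambda T_c+\kappa T_c^2}\;\|h\|_p .
$$
Thus $\|h\|_p\le\psi C\sqrt{T_c}$. By (7), (9) and (10), for $x\in Z_t$,
$$
|f(x)-\mu^{\mathrm R}(x)|\le\sqrt{\beta'_t}\,\sigma^\circ(x)+\|h\|_p\,\sigma^{\mathrm R}(x)\le\big(\sqrt{\beta'_t}+\psi C\sqrt{T_c}\big)\sigma^{\mathrm R}(x).
$$
The multiplier is at most $\rho_t(C)$, since $1\le\psi\le\Psi$. ∎

### C.3 Analysis of FC-RCGP-UCB and A2-RCGP-UCB

*Proof of Theorems 1–3.* We work on the event $E$.

*1. Plateau conditions.* The anchor satisfies (3), because $|y^\circ_i|\le B+N=L_A$. So Lemma 3 applies to it. Since $x_i\in Z_i$, that lemma and (10) give
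$$
|y^\circ_i-\mu^{\mathrm R}_{A,i-1}(x_i)|\le N+\sqrt\kappa\,\rho_T(C_A)=L_R ,
$$
which is (3) for the adaptive model. Lemma 3 therefore applies to whichever model selects the queries.

*2. Instantaneous regret.* By Lemma 3 at $\bar x_t$, the selection rule (4), and Lemma 3 at $x_t$,
$$
f(x^*)-t^{-2}\le f(\bar x_t)\le\mu^{\mathrm R}_{t-1}(x_t)+\rho_t(C)\,\sigma^{\mathrm R}_{t-1}(x_t)\le f(x_t)+2\rho_t(C)\,\sigma^{\mathrm R}_{t-1}(x_t).
$$
By (10), an uncorrupted round thus costs at most $2\rho_T(C)\,\sigma_{\mathrm{uc},t-1}(x_t)+t^{-2}$. A corrupted round costs at most $2B$.

*3. Sum of variances.* Let $K_{\mathrm{uc}}$ be the kernel matrix of the uncorrupted queries, and put $s_t=\sigma_{\mathrm{uc},t-1}(x_t)^2\le\kappa$. As $t$ runs over the uncorrupted rounds, the numbers $\lambda+s_t$ are the pivots in Gaussian elimination of $K_{\mathrm{uc}}+\lambda I$. Using $\log(1+u)\ge u/(1+u)$ and summing over these rounds,
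$$
\sum_t s_t\le(\lambda+\kappa)\sum_t\log(1+s_t/\lambda)=(\lambda+\kappa)\log\det(I+\lambda^{-1}K_{\mathrm{uc}})\le2(\lambda+\kappa)\gamma_T .
$$
Cauchy–Schwarz and $\sum_tt^{-2}<2$ now give (6).

*4. Rates.* If $T_c=0$, then $\rho_T(C)=\sqrt{\beta'_T}$, and (6) gives Theorem 1. In general, $N=\tilde{\mathcal O}(1)$ and $H(L)=L+\mathcal O(1)$. Hence $C_A=\tilde{\mathcal O}(\sqrt{\beta'_T})$ and
$$
\rho_T(C_A)=\tilde{\mathcal O}\big(\Psi\cdot(1+\sqrt{T_c})\sqrt{\beta'_T}\big).
$$
Next, $C_R=\tilde{\mathcal O}(\rho_T(C_A))$, so for $T_c\ge1$,
$$
\rho_T(C_R)=\tilde{\mathcal O}\big(T_c\Psi^2\sqrt{\beta'_T}\big).
$$
Substitute these into (6). The terms $2BT_c+2$ are absorbed because $T_c\le\sqrt{T_cT}$ and $\beta'_T\gamma_T\ge\beta'_1\gamma_1>0$. This proves Theorems 2 and 3. ∎

**Remark 1 (The Original Reference Model).** The convention of Section 2.2 loses no adversary that the original proof covers. Let $\mu_{\mathrm{uc}}$ be the mean of the ordinary GP fitted to the uncorrupted rounds. Ezzerg et al. (2025) condition on $|f-\mu_{\mathrm{uc}}|\le\sqrt{\beta'_t}\,\sigma_{\mathrm{uc}}$ in place of (7), and define $C$ so that $\sqrt{p_i}\,|z_i-\mu_{\mathrm{uc}}(x_i)|\le\sqrt\lambda\,C$. Whenever these hypotheses hold, the conclusion of Lemma 3 follows from the same computation.

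Indeed, for $h=\mu^{\mathrm R}-\mu_{\mathrm{uc}}$, the identity in (11) holds with $\xi_i=p_i(z_i-\mu_{\mathrm{uc}}(x_i))$ on $S$ and $\xi_i=0$ elsewhere. Hence $\|h\|_p\le C\sqrt{T_c}$. The corrupted rounds contribute at most $q\|v\|_k^2$ to $\|v\|_p^2$, so (9) gives $\sigma_{\mathrm{uc}}\le\psi\,\sigma^{\mathrm R}$. Therefore $|f-\mu^{\mathrm R}|\le(\psi\sqrt{\beta'_t}+C\sqrt{T_c})\,\sigma^{\mathrm R}\le\rho_t(C)\,\sigma^{\mathrm R}$, and Section C.3 applies unchanged.
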